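# The Polynomial-Time Price of Byzantine Nodes in Federated Few-Shot Learning, under Partite Hypergraphic Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Vaswani (2024a) gave a Byzantine resilient algorithm for learning an $r$-dimensional linear representation shared by $q$ regression tasks in $\mathbb R^n$, when the $m$ samples of each task are divided among $L$ nodes. Their sample requirement is multiplied by the number $f$ of Byzantine nodes. We determine how much of this factor can be removed. We assume Gaussian features, well-conditioned incoherent tasks, a constant positive noise level, constant accuracy in spectral subspace distance, $2L\le m\le n$ and $f\le 0.4L$.

With unlimited computation, the attack-free total of $nr(1+r/m)$ samples suffices, up to a constant. In polynomial time, order
$$nr\Big(1+\frac rm\Big(1+\frac{f^2}{L}\Big)\Big)\log n$$
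samples suffice. Our main result is that the latter bound is optimal up to a factor $n^{o(1)}$ under the partite hypergraphic planted clique conjecture, whenever $q,r,L$ grow as powers of $n$ and $r=o(\min(n,q))$. Byzantine nodes therefore create a statistical-computational gap in a problem that has none without them.

## 1. Introduction

In multi-task linear representation learning, many regression tasks have coefficient vectors in one unknown $r$-dimensional subspace. Once that subspace is known, a new task can be learned from order $r$ samples (Du et al., 2020). For well-conditioned tasks with constant noise, learning the subspace takes order $nr(1+r/m)$ samples in total, and a spectral method attains this (Niu et al., 2024).

Singh and Vaswani (2024a) studied the horizontally federated version, in which each of $L$ nodes holds $m/L$ samples of every task and $f$ nodes are Byzantine. Their Subspace Median of Means divides the nodes into more than $2.5f$ batches and requires each clean batch to find the subspace by itself. It consequently needs $mq\gtrsim f(n+q)r^2$. They note that a similar factor occurs in other median-based methods. Whether it belongs to the method or to the problem is left unanswered.

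We show that, under a planted clique conjecture, the answer depends on running time. Horizontally federated data have three indices: node, feature and task. The bad nodes can reverse and amplify one direction of the representation so that it cancels in the average over nodes. What remains of that direction is a rank-one tensor in noise, which can be much easier to find by exhaustive search than in polynomial time.

### 1.1. Contributions

Define
$$N_{\rm stat}:=nr\Big(1+\frac rm\Big),\qquad N_{\rm comp}:=N_{\rm stat}+\frac{f^2}{L}\cdot\frac{nr^2}{m}.$$
Under the assumptions of Sec. 1.3 we prove three results.

- **Lower bound (Theorem 3.2).** Under the partite hypergraphic planted clique conjecture, no polynomial-time algorithm learns the subspace from $n^{-\delta}N_{\rm comp}$ samples, for any fixed $\delta>0$. This covers every power-law scaling with $r=o(\min(n,q))$ and allows unlimited communication. It holds at any fixed positive noise level, and without noise if $m\le r/4$.
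- **Matching algorithm (Theorem 4.1).** A semidefinite program succeeds with $O(N_{\rm comp}\log n)$ samples against every attack.
- **No statistical price (Theorem 2.1).** Exhaustive search succeeds with $O(N_{\rm stat})$ samples against every attack.

Thus up to $\sqrt L$ Byzantine nodes cost at most a logarithm. A polynomial gap opens when $f^2/L$ exceeds $\max(1,m/r)$ by a power of $n$.

| Method | Total samples $mq$ | $m$ when $q=n$, $f\asymp L$ |
|---|---|---|
| Subspace Median of Means (sufficient) | $f(n+q)r^2$ | $r^2L$ |
| Best polynomial-time method, under the conjecture | $N_{\rm comp}$ | $r\sqrt L$ |
| Best method, with or without attacks | $N_{\rm stat}$ | $r$ |

*Table 1: Sample complexity at constant accuracy, up to $n^{o(1)}$ factors, in the range $2L\le m\le n$. The first row is for noiseless data and the stronger Frobenius distance. Sec. 4 compares the upper bounds in that distance.*

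### 1.2. Related Work

Attack-free algorithms were given by Tripuraneni et al. (2021), Collins et al. (2021), and Nayer and Vaswani (2023). Sharp rates are in Niu et al. (2024) and Cai et al. (2026). We borrow the use of two independent replicas from Niu et al.

The closest results under attack are those of Singh and Vaswani (2024a, 2024b). Tian et al. (2023) allow outlier tasks. Toso et al. (2026) analyze Byzantine clients with personal heads, starting near the true representation. In those two models a bad party corrupts its own task, whereas here it corrupts a share of every task.

Gaps caused by outliers are known in other problems. Examples are statistical query bounds for sparse mean and covariance estimation (Diakonikolas et al., 2017) and for matrix sensing (Li et al., 2024), and low-degree bounds for mean testing (Canonne et al., 2023).

Our reduction builds on Brennan and Bresler (2020). From them we take the conjecture, the rotation of a planted set into an imbalanced mean-zero vector, and the idea of combining a mean shift with a negative covariance spike to obtain regression data. Their negative spike comes from an inverse Wishart matrix and needs a sample size cubic in its dimension. Lemma 3.3 replaces that step and lets us reach all scalings. It is in the spirit of quiet planting (Bandeira et al., 2020). The map from bits to Gaussians follows Ma and Wu (2015).

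Our algorithm combines sum-of-squares robust estimation (Hopkins & Li, 2018; Kothari et al., 2018) with tensor certificates of the kind introduced by Hopkins et al. (2015).

### 1.3. Problem Set up

Let $\Theta^*=[\theta_1^*,\dots,\theta_q^*]$ be an $n\times q$ matrix of rank $r$, and let $U^*$ be an orthonormal basis of its column span. For each task $k$, node $\ell$ holds $\tilde m=m/L$ samples
$$y_{\ell k}=X_{\ell k}\theta_k^*+v_{\ell k}.$$
The entries of $X_{\ell k}$ are $N(0,1)$, those of $v_{\ell k}$ are $N(0,\sigma_v^2)$, and all are independent.

Fix a constant $K\ge2$. We call $\Theta^*$ *admissible* if
$$\max_k\|\theta_k^*\|\le K,\qquad K^{-1}\sqrt{q/r}\le\sigma_r(\Theta^*)\le\sigma_1(\Theta^*)\le K\sqrt{q/r}.$$
This fixes the scale and makes the incoherence and condition number constant. Throughout,
$$0\le\sigma_v\le K,\qquad 2L\le m\le n,\qquad \log q\le n,\qquad \tau:=f/L\le0.4.$$

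An unknown fixed set of at most $f$ nodes is Byzantine ("bad"). These nodes know $\Theta^*$ and all the data, may collude, and may send anything. The other nodes are "good".

Let $SD_2(U,U^*)=\|(I-UU^\top)U^*\|$, and let $SD_F$ be the same quantity in Frobenius norm. An algorithm is *$\epsilon$-accurate* if $SD_2(\hat U,U^*)\le\epsilon$ with probability (w.p.) at least $0.9$, for every admissible $\Theta^*$ and every attack.

The lower bounds concern *regular families* of parameters, defined by three conditions.

1. The numbers $q,r,L,\tilde m,f$ are functions of $n$ computable in time ${\rm poly}(n)$.
2. The ratios $\log q/\log n$, $\log r/\log n$ and $\log L/\log n$ have positive finite limits, and $r=o(\min(n,q))$.
3. Either $\sigma_v>0$ is fixed, or $\sigma_v=0$ and $m\le r/4$.

In the lower bounds the center receives all the raw data. This covers every federated protocol, since the bad nodes can run the protocol faithfully on forged data.

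The letter $C$ denotes constants that depend only on $K$ and, in lower bounds, on the family and $\delta$. As is customary, we ignore numerical precision in Gaussian sampling, linear algebra and semidefinite programming.

## 2. Resilient Representation Learning without a Time Limit

**Theorem 2.1.**

(a) Let $0<\epsilon<1$. If $mq\ge CN_{\rm stat}/\epsilon^2$, there is an $\epsilon$-accurate estimator.

(b) For every regular family there is a $c_0>0$ such that, if $n$ is large and $mq\le c_0N_{\rm stat}$, no estimator is $0.99$-accurate, even without attacks.

Part (b) is essentially the bound of Niu et al. (2024). We include a short proof for our parameter class.

### 2.1. Node Summaries and Exhaustive Search

Each node adds fresh $N(0,1)$ noise to its responses. For each task it takes two disjoint sets of $\lfloor\tilde m/2\rfloor$ samples and computes $X^\top y/\|y\|$ on each. These vectors form the columns of two $n\times q$ matrices $Z_\ell,Z_\ell'$, which it sends to the center.

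Put $\phi_k=\theta_k^*/(1+\sigma_v^2+\|\theta_k^*\|^2)^{1/2}$. By conditioning on $y$, column $k$ of a good summary has the law of
$$\|g_1\|\phi_k+(I-\phi_k\phi_k^\top)^{1/2}g_2,$$
where $g_1\in\mathbb R^{\lfloor\tilde m/2\rfloor}$ and $g_2\in\mathbb R^n$ are independent standard Gaussians. This is a 1-Lipschitz function of $(g_1,g_2)$. Hence at good nodes
$$Z_\ell=M+E_\ell,\qquad Z'_\ell=M+E'_\ell,$$
with the following properties.

- $M$ has the column span of $U^*$, and its nonzero singular values are of order $\lambda:=\sqrt{\tilde mq/r}$.
- All noise columns $\xi$ are independent and satisfy $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$.

Let $E$ be any matrix with $n$ rows and independent columns of this kind, and let $A$ be fixed. For $t\ge1$, w.p. at least $1-e^{-t}$,
$$\|EA\|\le C\big(\|A\|_F+\|A\|\sqrt{n+t}\big).\tag{1}$$
Indeed, for each unit $x$ we have $\|A^\top E^\top x\|\le\|A\|_F+\sqrt{2t}\|A\|$ w.p. at least $1-e^{-t}$ (Hsu et al., 2012). A union bound over a net gives (1).

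Define
$$\omega:=\lambda^2+(n+q)/L,\qquad e_1:=\sqrt{n\omega/L}.$$
For a set $S$ of nodes, let bars denote averages over $S$, and put $\Phi_S=\bar Z\bar Z'^\top$. Suppose $S$ consists of at least $0.2L$ good nodes. Then $\Phi_S-MM^\top=\bar E\bar Z'^\top+M\bar E'^\top$. By (1), $\|\bar Z'\|\le C\sqrt\omega$. Apply (1) twice more, using $\|A\|_F\le\sqrt n\|A\|$ for $A=\bar Z'^\top$ and $A=M^\top$. We obtain
$$\|\Phi_S-MM^\top\|\le Ce_1\quad\text{w.p. at least }1-3e^{-10n}.\tag{2}$$
Since $L\lambda^2=mq/r$, for $mq\ge nr$ we have
$$\frac{e_1^2}{\lambda^4}=\frac{nr}{mq}+\Big(\frac{nr}{mq}\Big)^2+\frac{nr^2}{m^2q}\le\frac{2N_{\rm stat}}{mq}.\tag{3}$$
Finally, let $\hat U$ be the top $r$ left singular vectors of any matrix $\hat\Phi$. Then $\|(I-\hat U\hat U^\top)MM^\top\|\le2\|\hat\Phi-MM^\top\|$, so
$$SD_2(\hat U,U^*)\le C\|\hat\Phi-MM^\top\|/\lambda^2.\tag{4}$$

*Proof of Theorem 2.1(a).* Choose a set $S$ of $L-f$ nodes that minimizes the spectral-norm diameter of $\{\Phi_T:T\subseteq S,\ |T|=L-2f\}$. Let $\hat\Phi$ be any member of this collection.

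Since $2^L\le2^n$, (2) holds for all good sets of size $L-2f$ simultaneously w.p. at least $0.9$. The minimal diameter is then at most $2Ce_1$. The chosen $S$ contains a good set of size $L-2f$, so $\|\hat\Phi-MM^\top\|\le3Ce_1$. Apply (3) and (4). ∎

### 2.2. From Rank One to Rank $r$

Both lower bounds hide a single direction. Fix a regular family and put $d=\lfloor n/2\rfloor$. Let $\sigma_0=\sigma_v$ if $\sigma_v>0$, and $\sigma_0=1/3$ otherwise.

**Lemma 2.2 (Lifting).** Let $\vartheta\in\mathbb R^d$, $\eta\in\{\pm1\}^q$ and the bad set be random. Assume that $r\|\vartheta\|^2\to1$ in probability and that there are at most $f$ bad nodes w.p. $1-o(1)$. Suppose that, given these, the good samples are independent and those of task $k$ satisfy
$$x\sim N(0,I_d),\qquad y\mid x\sim N(\eta_k\vartheta^\top x,\sigma_0^2).\tag{5}$$
Then a $0.99$-accurate algorithm yields, with polynomial extra time, a vector $\hat u$ with $\|\hat u\|\le1$ such that $|\langle\hat u,\vartheta\rangle|\ge0.14\|\vartheta\|$ w.p. at least $0.9-o(1)$.

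*Proof.* Append $n-d$ fresh Gaussian features to every sample. Let $X_k'\in\mathbb R^{m\times(r-1)}$ hold the first $r-1$ new features of task $k$. Add to the responses of that task a centered Gaussian vector with covariance
$$X_k'X_k'^\top/r+(\sigma_v^2-\sigma_0^2)I.$$
This is a valid covariance if $\sigma_v>0$. If $\sigma_v=0$, it is valid for all $k$ w.p. $1-o(1)$, because $m\le r/4$ gives $\sigma_m(X_k')\ge\sqrt r/3$ w.p. $1-e^{-\Omega(r)}$.

Given the features, the good responses now have covariance equal to the good block of $X_k'X_k'^\top/r+\sigma_v^2I$. So, up to total variation $o(1)$, the good data follow the model of Sec. 1.3 with
$$\theta_k^*=(\eta_k\vartheta,\ b_k,\ 0),\qquad b_k\sim N(0,I_{r-1}/r)\ \text{independently}.$$
Drawing the bad data from their conditional law, given $\vartheta$, $\eta$, the bad set and the good data, is a legal attack.

Let $B=[b_1,\dots,b_q]$. Since $r=o(q)$ and $\log q=o(r)$, in probability
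$$\|(r/q)BB^\top-I\|\to0,\qquad (r/q)\|\vartheta\|\|B\eta\|\to0,\qquad \max_k\|\theta_k^*\|\to1.$$
Thus $\Theta^*$ is admissible w.p. $1-o(1)$. Its column span is generated by $\vartheta$ and $r-1$ known coordinate vectors.

Run the algorithm, and pick a unit vector in the span of $\hat U$ that is orthogonal to those coordinate vectors. If $SD_2\le0.99$, its inner product with $\vartheta/\|\vartheta\|$ has magnitude at least $\sqrt{1-0.99^2}>0.14$. Return its first $d$ coordinates. ∎

*Proof of Theorem 2.1(b).* In (5), take $\sqrt r\vartheta$ uniform on the unit sphere, $\eta$ uniform, and no bad nodes. Let $Q$ be the law of one task's data when $x$ and $y$ are independent with the same marginals. Put $\rho=1/(1+\sigma_0^2r)$. A Gaussian integral shows that the law $P_\vartheta$ of one task, averaged over its sign, satisfies
$$1+\chi^2(P_\vartheta\|Q)=\tfrac12\big[(1-\rho)^{-m}+(1+\rho)^{-m}\big]=(1-\rho^2)^{-m/2}\cosh(m\operatorname{artanh}\rho).$$
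The mutual information between $\vartheta$ and the data is therefore at most
$$Cq\min(m/r,m^2/r^2)\le 2Cn\cdot mq/N_{\rm stat}.$$
A fixed $\hat u$ meets the conclusion of Lemma 2.2 w.p. at most $2e^{-d/200}$. For small $c_0$, Fano's inequality bounds the success probability of every estimator by $1/2$, and Lemma 2.2 finishes the proof. ∎

## 3. A Lower Bound for Polynomial-Time Resilient Learning

Consider $s$-uniform hypergraphs whose vertices lie in $sp$ known parts of size $\nu$. Under the null hypothesis, hyperedges appear independently w.p. $1/2$. Under the planted hypothesis, we also choose a uniform vertex from each part and add all hyperedges among the chosen vertices.

**Conjecture 3.1 (Partite hypergraphic planted clique).** Fix $s\ge3$ and a rational $\gamma\in(0,1)$. Let $\nu$ range over powers of two, with $p=\lfloor\nu^{1-\gamma}\rfloor$. No randomized polynomial-time test has error probabilities summing to at most $1/3$ for all large $\nu$.

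This is the $k$-HPC$^s$ assumption of Brennan and Bresler (2020, Conjecture 2.3), restricted to cliques polynomially smaller than the square root of the number of vertices.

**Theorem 3.2 (Main result).** Assume Conjecture 3.1. Consider a regular family with
$$mq\le n^{-\delta}N_{\rm comp}$$
for a fixed $\delta>0$. Then no randomized polynomial-time algorithm is $0.99$-accurate for all large $n$.

For few-shot learning, $SD_2>0.99$ means that there is a unit-norm new task in the span of $U^*$ on which every predictor $\hat Ub$ has excess risk above $0.98$.

### 3.1. Planting a Negative Spike along an Unknown Direction

A planted clique readily gives samples $x=yu+g$, with $u$ unknown and $g$ Gaussian. These have excess variance along $u$, whereas our model needs isotropic features. The next lemma supplies noise with a variance deficit along $u$. It draws the noise first and then moves the unknown direction slightly, by a known linear map.

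**Lemma 3.3.** Let $N,d\to\infty$ and $c>0$ satisfy $\zeta:=c^2(N+d)/d\to0$. Let $G\in\mathbb R^{N\times d}$ be standard Gaussian, and put
$$\Omega_0=I+\frac cd(G^\top G-NI).$$
Let $\Omega$ be $\Omega_0$ with its eigenvalues clipped to $[1/2,3/2]$. Let $u=\Omega^{-1/2}\xi$, where $\xi\sim N(0,I/d)$ is independent of $G$. Then:

(i) $\|\Omega-I\|\to0$ in probability, and $\|u\|^2$ has mean $1+o(1)$ and variance $O(1/d)$.

(ii) The pair $(u,G)$ is within total variation $o(1)$ of a pair $(u,\tilde G)$ in which, given $u$, the rows of $\tilde G$ are i.i.d. $N(0,(I+cuu^\top)^{-1})$.

*Proof.* We have $\|G^\top G-NI\|\le C(\sqrt{Nd}+d)$ w.p. $1-o(1)$, and then $\|\Omega_0-I\|\le C\sqrt\zeta$.

For a Lipschitz, piecewise smooth function $\psi$, the gradient of $\operatorname{tr}\psi(\Omega_0)$ with respect to $G$ is $(2c/d)G\psi'(\Omega_0)$ almost everywhere. The Gaussian Poincaré inequality bounds its variance by $4\|\psi'\|_\infty^2\zeta$. Hence $\log\det\Omega$ and $\operatorname{tr}\Omega^{-1}$ have variance $O(\zeta)$. Given $G$, the variable $\|u\|^2$ has mean $\operatorname{tr}\Omega^{-1}/d$ and variance at most $8/d$. This proves (i).

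Let $\mathcal G$ be the set of matrices $G$ for which
$$\|\Omega_0-I\|\le1/2\quad\text{and}\quad|\log\det\Omega-\mathbb E\log\det\Omega|\le\zeta^{1/4}.$$
Then $\Pr(\mathcal G)\to1$ by Chebyshev's inequality.

Let $Q_u$ be the law of $\tilde G$ given $u$. We can sample it as $G_0(I-c'uu^\top)$, with $G_0$ standard Gaussian and $0\le c'\le c$. For $\|u\|^2\le2$, the difference $\Omega_0(\tilde G)-\Omega_0(G_0)$ has rank at most two and norm at most $Cc^2\|G_0\|^2/d$. This norm is $O(\zeta)$ w.p. $1-o(1)$, so the log determinant changes by $O(\zeta)$. Therefore $Q_u(\mathcal G)\to1$, uniformly over such $u$.

On $\mathcal G$, the joint density of $(u,G)$ is a function of $u$ alone times
$$\det(\Omega)^{1/2}\exp\Big(-\tfrac12\|G\|_F^2-\tfrac c2\|Gu\|^2\Big).$$
The exponential is proportional to the density of $Q_u$. The determinant factor varies over $\mathcal G$ by a ratio of at most $e^{\zeta^{1/4}}$. So, given $u$ and $\mathcal G$, the law of $G$ is within $O(\zeta^{1/4})$ of $Q_u(\cdot\mid\mathcal G)$. The total variation in (ii) is at most
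$$\Pr(\mathcal G^c)+O(\zeta^{1/4})+\mathbb E\,Q_u(\mathcal G^c)=o(1).\qquad∎$$

### 3.2. Proof of Theorem 3.2

If $mq\le c_0N_{\rm stat}$ for infinitely many $n$, Theorem 2.1(b) applies. Otherwise $N_{\rm comp}/N_{\rm stat}\to\infty$. For large $n$ we then have $f\ge\sqrt L$ and $mq\le2n^{-\delta}(f^2/L)nr^2/m$. The second inequality can be rewritten as
$$\frac{\tilde m}{\tau r}\sqrt{\frac{Lq}{n}}\le\sqrt2\,n^{-\delta/2}.\tag{6}$$
We turn a $0.99$-accurate algorithm into a test that contradicts Conjecture 3.1.

**Step 1: a Gaussian tensor.** Let $\alpha_1,\alpha_3$ be the limits of $\log L/\log n$ and $\log q/\log n$. Fix a large integer $s_2$ and a small rational $\gamma$. Put $s_i=\lceil\alpha_is_2\rceil-1$ for $i=1,3$, and $s=s_1+s_2+s_3$. Given an instance with parameters $(s,p,\nu)$, set
$$p_i=p^{s_i},\qquad\nu_i=\nu^{s_i},\qquad d=p_2\nu_2,\qquad n=2d.$$
Note that $p=(p\nu)^{(1-\gamma)/(2-\gamma)+o(1)}$. For $s_2$ large enough and $\gamma$ small enough, all large $n$ therefore satisfy
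$$p_1\nu_1\le L,\qquad p_3\nu_3\le q,\qquad p_1p_2p_3\ge n^{-\delta/4}\sqrt{Lnq}.\tag{7}$$

Divide the parts into $s$ groups of $p$ parts each. The hyperedges with one vertex in each group form an $s$-way array of bits. Merge its modes in sets of $s_1$, $s_2$ and $s_3$ to get a $p_1\nu_1\times d\times p_3\nu_3$ array. Its entries are independent fair bits, except that under the planted hypothesis they equal one on a set $S_1\times S_2\times S_3$. Each $S_i$ has exactly one element in each of $p_i$ known blocks of size $\nu_i$.

Let $\mu=1/\log n$, and let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\sqrt2\mu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\sqrt2\mu))_+$, using rejection sampling. The discarded negative part has mass $e^{-\Omega(\log^2n)}$, so a fair bit becomes $N(0,1)$ up to that error.

Add and subtract one fresh standard Gaussian array, and divide by $\sqrt2$. Up to total variation $o(1)$, this gives two arrays $T,T'$ with independent standard Gaussian noise. Their common mean is $0$ under the null hypothesis and $\mu\,1_{S_1}\otimes1_{S_2}\otimes1_{S_3}$ under the planted one. Steps 2 to 4 use only $T$, and we analyze them under the planted hypothesis.

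**Step 2: nodes and tasks.** Assign the $L$ nodes as evenly as possible to the $p_1$ blocks of the first mode. Let $H_1$ be an $L\times p_1\nu_1$ matrix whose row $\ell$ is supported on the block of node $\ell$. Its entries there are independent, equal to $1-2/\tau$ w.p. $\tau/2$ and to $1$ otherwise.

The vector $a=H_11_{S_1}$ has i.i.d. entries with this same law. Declare node $\ell$ bad if $a_\ell\ne1$. The number of bad nodes is binomial with mean $f/2\to\infty$, so it is at most $f$ w.p. $1-o(1)$.

The random entries of $H_1$ have mean zero, and their variances and magnitudes are at most $2/\tau$. Each block of $H_1$ has at most $2L/p_1$ rows and columns. Also $p_1\le\sqrt L\le\tau L$. The matrix Bernstein inequality gives, w.p. $1-o(1)$,
$$\|H_1\|^2\le C\Big(\frac{L\log n}{\tau p_1}+\frac{\log^2n}{\tau^2}\Big)\le\frac{CL\log^2n}{\tau p_1}.$$

Next take the block diagonal matrix with $p_3$ Hadamard blocks of size $\nu_3$ and entries $\pm1$. Repeat its rows cyclically to get a matrix $H_3$ with $q$ rows. Then
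$$\eta:=H_31_{S_3}\in\{\pm1\}^q,\qquad\|H_3\|^2\le2q/p_3.$$

**Step 3: regression samples.** Put $N=mq$ and $c=2/(\sigma_0^2r)$. By (6), $N\le2n^{1-\delta}r^2$, so $\zeta\to0$.

Draw $G$ and form $\Omega$ as in Lemma 3.3. Independently draw a Haar orthogonal matrix $O$ and a scalar $\chi>0$ with $d\chi^2\sim\chi_d^2$. Define
$$A=\chi\,\Omega^{-1/2}O,\qquad u_0=1_{S_2}/\sqrt{p_2},\qquad u=Au_0.$$
The reduction knows $A$ but not $u$. Since $\chi Ou_0\sim N(0,I/d)$ whatever $S_2$ is, the pair $(u,G)$ is as in Lemma 3.3 and is independent of $(a,\eta)$.

By a separate simulation, draw an independent number $t$ with the law of $\|u\|^2$. Let $\beta^2=c/(2(1+ct))$. Draw independent vectors $y_{\ell k}\sim N(0,I_{\tilde m})$.

Define a linear map $\mathcal A$ as follows. It first applies $H_1\otimes A\otimes H_3$, producing a vector $z_{\ell k}\in\mathbb R^d$ for each node and task. It then outputs the matrices
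$$\frac{\sqrt2\beta}{\mu\sqrt{p_2}}\;y_{\ell k}z_{\ell k}^\top.$$
With probability $1-o(1)$ we have $\|A\|\le2$ and $\max\|y_{\ell k}\|^2\le C\tilde m\log n$. By (6) and (7),
$$\|\mathcal A\|^2\le C\log^5n\cdot\frac{\tilde m}{r}\cdot\frac{Lq}{\tau p_1p_2p_3}\le Cn^{-\delta/4}\log^5n<1.$$
We may therefore add independent $N(0,I-\mathcal A\mathcal A^\top)$ noise to $\mathcal AT$. The result is
$$X^+_{\ell k}=\sqrt2\beta\,a_\ell\eta_k\,y_{\ell k}u^\top+\text{independent standard Gaussian noise}.$$
Cut the $mq$ rows of $G$ into blocks $G_{\ell k}$ of $\tilde m$ rows. Give node $\ell$ the features $X_{\ell k}=(X^+_{\ell k}+G_{\ell k})/\sqrt2$ and the responses $y_{\ell k}$.

**Step 4: the law of the good samples.** By Lemma 3.3(ii), we may replace $G$ by $\tilde G$ at a cost of $o(1)$ in the joint law of the data and $(u,t,a,\eta)$. Given $(u,t,a,\eta)$, all samples are then independent centered Gaussians.

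Put $\beta_*^2=c/(2(1+c\|u\|^2))$. A good sample $(x,y)$ of task $k$ has the first covariance below, and we compare it with the second:
$$\begin{pmatrix}I+(\beta^2-\beta_*^2)uu^\top&\beta\eta_ku\\ \beta\eta_ku^\top&1\end{pmatrix},\qquad\begin{pmatrix}I&\beta\eta_ku\\ \beta\eta_ku^\top&1+\beta^2(\|u\|^2-t)\end{pmatrix}.$$
The second describes $x\sim N(0,I)$ and $y\mid x\sim N(\beta\eta_ku^\top x,\,1-\beta^2t)$.

With probability $1-o(1)$ we have $t,\|u\|^2\le2$. In that case both matrices are $I+o(1)$ in spectral norm, and they differ by at most $Cc\,|\|u\|^2-t|$ in Frobenius norm. Replacing the first by the second in every good sample thus costs a Kullback–Leibler divergence of at most $CNc^2(\|u\|^2-t)^2$. By Lemma 3.3(i) this has mean $O(Nc^2/d)=o(1)$. By Pinsker's inequality, the replacement costs $o(1)$ in total variation.

Multiply all responses by $\sigma_0/\sqrt{1-\beta^2t}$. Up to total variation $o(1)$, the good samples now satisfy (5) with
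$$\vartheta=\frac{\sigma_0\beta}{\sqrt{1-\beta^2t}}\,u,$$
and $r\|\vartheta\|^2\to1$ in probability.

**Step 5: the test.** Obtain $\hat u$ from Lemma 2.2, and put $\hat u_0=O^\top\hat u$. If any step cannot be carried out, put $\hat u_0=0$. Contract the middle mode of $T'$ with $\hat u_0$. Answer "planted" if some entry of the resulting matrix exceeds $\log n$ in magnitude.

Under the null hypothesis, $\hat u_0$ is independent of $T'$. The polynomially many entries are conditionally centered Gaussians of variance at most one, so the test errs w.p. $o(1)$.

Under the planted hypothesis, $\|\Omega-I\|\to0$ gives $\|\vartheta/\|\vartheta\|-Ou_0\|\to0$ in probability. Hence $|\langle\hat u_0,u_0\rangle|\ge0.1$ w.p. at least $0.9-o(1)$. On this event, the entries indexed by $S_1\times S_3$ have variance at most one and mean of magnitude at least $0.1\mu\sqrt{p_2}=n^{\Omega(1)}$.

The two error probabilities sum to at most $0.1+o(1)$, contradicting Conjecture 3.1. ∎

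**Remark 3.4.** When $\sigma_v>0$, the vector added in Lemma 2.2 can be taken to be $X_k'b_k$. The bad data are then independent of the good data given $\Theta^*$. So in the noisy case, the bound holds even if the bad nodes never see the good data and only poison their own.

## 4. A Matching Polynomial-Time Algorithm

The algorithm looks for $h=L-f$ nodes whose summaries pass three spectral tests. The tests certify that deleting any $f$ of these nodes changes $\Phi_S$ only slightly.

For $w\in\mathbb R^L$, define
$$\bar Z(w)=\frac1h\sum_\ell w_\ell Z_\ell,\qquad D_\ell(w)=w_\ell\big(Z_\ell-\bar Z(w)\big),$$
and define $\bar Z'$ and $D_\ell'$ in the same way. Put
$$\Phi=\bar Z\bar Z'^\top,\qquad P_\ell=D_\ell\bar Z'^\top,\qquad P'_\ell=D'_\ell\bar Z^\top.$$
Let $D^{(k)}$ be the $n\times L$ matrix whose column $\ell$ is column $k$ of $D_\ell$, and likewise $D'^{(k)}$. The test matrices are
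$$\Gamma_0=\sum_kD^{(k)}\otimes D'^{(k)\top},\qquad\Gamma_1=\sum_\ell P_\ell\otimes P_\ell^\top,\qquad\Gamma_2=\sum_\ell P'_\ell\otimes P_\ell'^\top.$$
For $x,x'\in\mathbb R^n$ and $t,t'\in\mathbb R^L$ they satisfy
$$\sum_{\ell,j}t_\ell t'_j\,x^\top D_\ell D_j'^\top x'=(x\otimes t')^\top\Gamma_0(t\otimes x'),\qquad\sum_\ell(x^\top P_\ell x')^2=(x\otimes x')^\top\Gamma_1(x'\otimes x),\tag{8}$$
and similarly for $\Gamma_2$. The thresholds are
$$\Delta_0=C\sqrt{n(n+Lq)\log n},\qquad\Delta_1=Cn\sqrt{\omega(\omega+q)\log n}.$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $w$ of degree at most 8 with three properties: $\tilde{\mathbb E}1=1$; $\tilde{\mathbb E}R^2\ge0$ whenever $\deg R\le4$; and $\tilde{\mathbb E}$ vanishes on multiples of $w_\ell^2-w_\ell$ and of $\sum_\ell w_\ell-h$.

**Algorithm 1.**

1. *Nodes:* send the summaries $Z_\ell,Z'_\ell$ of Sec. 2.1.
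2. *Center:* find a pseudo-expectation with $\|\tilde{\mathbb E}\,\Gamma_0^\top\Gamma_0\|\le\Delta_0^2$ and $\|\tilde{\mathbb E}\,\Gamma_1\|,\|\tilde{\mathbb E}\,\Gamma_2\|\le\Delta_1$.
3. *Center:* output the top $r$ left singular vectors of $\tilde{\mathbb E}\,\Phi$.

Step 2 is a semidefinite program of polynomial size.

**Theorem 4.1.** Let $0<\epsilon<1$. If $mq\ge CN_{\rm comp}\log n/\epsilon^2$, then Algorithm 1 is $\epsilon$-accurate.

Fix a set $\mathcal J$ of exactly $h$ good nodes. In the next two lemmas, a star denotes evaluation at $w=1_{\mathcal J}$.

**Lemma 4.2 (Feasibility).** With probability at least $0.95$, $\|\Gamma_0^*\|\le\Delta_0$ and $\|\Gamma_1^*\|,\|\Gamma_2^*\|\le\Delta_1$.

*Proof.* Let $(A_j,B_j)$ be independent pairs of random matrices of a common size, with both dimensions at most $n$. Suppose that $a$ bounds $\mathbb E\max_j\|A_j\|^2$ and $\mathbb E\max_j\|B_j\|^2$, and that $b$ bounds $\mathbb E\|\sum A_jA_j^\top\|$ and $\mathbb E\|\sum B_jB_j^\top\|$. For $Y_j=A_j\otimes B_j^\top$ we have
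$$Y_jY_j^\top\preceq\|B_j\|^2A_jA_j^\top\otimes I,\qquad Y_j^\top Y_j\preceq\|A_j\|^2I\otimes B_jB_j^\top.$$
Symmetrization and the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1), followed by Cauchy–Schwarz, give
$$\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|\le C\sqrt{\log n}\;\mathbb E\max\Big(\Big\|\sum_jY_jY_j^\top\Big\|,\Big\|\sum_jY_j^\top Y_j\Big\|\Big)^{1/2}\le C\sqrt{ab\log n}.\tag{9}$$

*The matrix $\Gamma_0^*$.* Let $E^{(k)},E'^{(k)}$ be the $n\times h$ matrices of noise columns of task $k$, and let $\Pi=I-11^\top/h$. After deleting zero rows and columns,
$$\Gamma_0^*=(I\otimes\Pi)\Big(\sum_kE^{(k)}\otimes E'^{(k)\top}\Big)(\Pi\otimes I).$$
The summands are independent and centered. By (1), and since $h,\log q\le n$, inequality (9) applies with $a=Cn$ and $b=C(n+Lq)$.

*The matrix $\Gamma_1^*$.* Condition on $W=\bar Z'^*$, and put $Q_\ell=E_\ell W^\top$. With $\bar Q$ the average over $\mathcal J$,
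$$\Gamma_1^*=\sum_{\ell\in\mathcal J}Q_\ell\otimes Q_\ell^\top-h\,\bar Q\otimes\bar Q^\top.$$
By (1), the last term has expected norm at most $Cn\|W\|^2$.

Let $\xi_k$ and $W_k$ be the columns of $E_\ell$ and $W$. Up to a permutation of columns,
$$\mathbb E[Q_\ell\otimes Q_\ell^\top]=\sum_k\mathbb E[\xi_k\xi_k^\top]\otimes W_kW_k^\top\preceq I\otimes WW^\top.$$
So the means contribute at most $h\|W\|^2\le n\|W\|^2$.

Apply (1) to each $Q_\ell$ and to $[E_\ell]_{\ell\in\mathcal J}(I_h\otimes W^\top)$. This shows that (9) holds with $a=Cn\|W\|^2$ and $b=C(L\|W\|_F^2+n\|W\|^2)$. Finally,
$$\mathbb E\|W\|^2\le C\omega,\qquad L\,\mathbb E\|W\|_F^2\le C(mq+nq)\le 2Cnq.$$
Cauchy–Schwarz now gives $\mathbb E\|\Gamma_1^*\|\le Cn\sqrt{\omega(\omega+q)\log n}$. The same holds for $\Gamma_2^*$, and Markov's inequality finishes the proof. ∎

**Lemma 4.3 (Identifiability).** On the event of Lemma 4.2, every feasible $\tilde{\mathbb E}$ satisfies
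$$\|\tilde{\mathbb E}\,\Phi-\Phi^*\|\le\frac{2f\Delta_0+4h\sqrt{f\Delta_1}}{(L-2f)^2}.$$

*Proof.* All identities below are modulo the constraints on $w$. Put $g=\sum_{\ell\in\mathcal J}w_\ell$. Since $\sum_\ell D_\ell=0$ and $\sum_\ell D_\ell^*=0$,
$$\sum_{\ell\in\mathcal J}w_\ell Z_\ell=g\bar Z-\sum_{\ell\notin\mathcal J}D_\ell=g\bar Z^*-\sum_{\ell\in\mathcal J}(1-w_\ell)D_\ell^*.$$
Multiply this by the transpose of its primed version, and evaluate at unit vectors $x,x'$. With $F=x^\top(\Phi-\Phi^*)x'$, we get
$$g^2F=g(R_1+R_2-V_1-V_2)-R_0+V_0.\tag{10}$$
Here
$$R_0=\sum_{\ell,j\notin\mathcal J}x^\top D_\ell D_j'^\top x',\qquad R_1=\sum_{\ell\notin\mathcal J}x^\top P_\ell x',\qquad R_2=\sum_{\ell\notin\mathcal J}x'^\top P'_\ell x.$$
The terms $V_0,V_1,V_2$ are the corresponding sums over $\mathcal J$, with starred matrices and a weight $1-w_\ell$ on each index $\ell$.

Use the seminorm $[R]=(\tilde{\mathbb E}R^2)^{1/2}$ on polynomials of degree at most 4. We bound the terms of (10) in turn.

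*The terms $R_i$.* The set $\mathcal J^c$ has $f$ elements. Cauchy–Schwarz, (8) and feasibility give $[R_0]\le f\Delta_0$ and $[R_1],[R_2]\le\sqrt{f\Delta_1}$.

*The terms $V_i$.* Let $t=(1-w_\ell)_{\ell\in\mathcal J}$. Then $f-\|t\|^2=\sum_{\ell\notin\mathcal J}(1-w_\ell)^2$. By (8), $V_1$ and $V_2$ are linear forms in $t$ whose coefficient vectors have squared norm at most $\Delta_1$. Hence $[V_1],[V_2]\le\sqrt{f\Delta_1}$. Also $V_0$ is a quadratic form in $t$ whose matrix has norm at most $\Delta_0$. So both $f\Delta_0\pm V_0$ are sums of squares of affine forms. Multiplying them gives $[V_0]\le f\Delta_0$.

*The factor $g$.* The polynomial $h^2-g^2=h\sum_\ell w_\ell^2-g^2$ is a sum of squares of linear forms. Hence $[gR]\le h[R]$ when $\deg R\le3$.

*The left side.* We have $g=L-2f+z$, where
$$z=\sum_{\ell\notin\mathcal J}(1-w_\ell)=\sum_{\ell\notin\mathcal J}(1-w_\ell)^2.$$
Since $\deg F\le2$, the two expressions for $z$ show that $\tilde{\mathbb E}[z^jF^2]\ge0$ for $0\le j\le4$. Expanding $g^4$ gives
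$$[g^2F]\ge(L-2f)^2[F]\ge(L-2f)^2|\tilde{\mathbb E}F|.$$

Apply the triangle inequality to (10), and take the supremum over $x,x'$. ∎

*Proof of Theorem 4.1.* On the event of Lemma 4.2, evaluation at $1_{\mathcal J}$ is feasible whatever the bad nodes send. Put $e_2=\tau\sqrt{nq/L}$. Since $n/L\le e_1$,
$$\frac{f\Delta_0}{L^2}\le C\sqrt{\log n}\,(e_1+e_2),\qquad\frac{f\Delta_1}{L^2}\le C\sqrt{\log n}\,(e_1^2+e_1e_2).$$
Lemma 4.3 and (2) then give, w.p. at least $0.9$,
$$\|\tilde{\mathbb E}\,\Phi-MM^\top\|\le C\sqrt{\log n}\,(e_1+e_2).$$
We have $e_2^2/\lambda^4=(f^2/L)\,nr^2/(m^2q)$. Together with (3) and (4), this yields $SD_2\le C\sqrt{N_{\rm comp}\log n/(mq)}$. ∎

**Comparison with Subspace Median of Means.** Theorem 4.1 includes $\sigma_v=0$. Suppose that $m\ge r(1+f^2/L)$, which the hypothesis of Singh and Vaswani (2024a, Theorem 3.2) already forces. Taking $\epsilon=\delta_0/\sqrt r$ gives $SD_F\le\delta_0$ from $O(nr^2\log n/\delta_0^2)$ samples. A logarithm thus replaces their factor $f$. Their method remains much faster, and it sends $nr$ numbers per node per round, whereas Algorithm 1 sends $2nq$ numbers once.

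## 5. Conclusions and Future Work

For well-conditioned Gaussian tasks with constant noise, $2L\le m\le n$ and $f\le0.4L$, Byzantine nodes do not change the order of the number of samples needed to identify the representation. For polynomial-time learning, they multiply the term $nr^2/m$ by $1+f^2/L$. This is achievable up to a logarithm and, for regular families under Conjecture 3.1, unavoidable up to $n^{o(1)}$.

Three questions remain open. Our lower bound does not cover noiseless data with $m>r/4$, which includes the exact-recovery regime of AltGDmin. It is tight at constant accuracy, and we do not know the best polynomial-time dependence on $\epsilon$. We also do not know whether $N_{\rm comp}$ can be reached with the running time and communication of AltGDmin.
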